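# Markov Perfect Foundations for Empirical Static Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Static games are often estimated on data generated by forward-looking firms that face sunk costs. We give conditions under which this practice is valid. Consider a finite-state dynamic oligopoly with $I$ firms, bounded payoffs, and discount factor $\delta$. Call a symmetric Markov perfect equilibrium *noisy* if every feasible transition of a firm's state has probability at least a fixed $\eta>0$. If each state can be reached from every other in a fixed number of steps, a firm's regret in every noisy equilibrium is $O(1/\sqrt{(1-\delta)I})$. With menu costs and Lipschitz payoffs, stationary play is therefore an approximate Bayes correlated equilibrium of the frictionless one-shot game, provided that firms are patient and the signals attributed to them rarely change. The requirement that $(1-\delta)I$ be large cannot be relaxed in general. It can be relaxed exponentially in entry games with logit shocks in which rivals lower the gain from entry. For small $\eta$, large $I$, and $1/(1-\delta)\le e^{cI}$, such a game has exactly one noisy equilibrium, and its regret is $O(1/I)$.

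**Keywords:** Empirical Games; Markov Perfect Equilibrium; No Regret; Bayes Correlated Equilibrium; Sunk Costs; Large Games.

**JEL Classification:** C57; C73; L13.

## 1 Introduction

Empirical work on oligopoly uses two kinds of model. Static games treat observed choices as a long-run outcome (Ciliberto and Tamer (2009)). Dynamic games treat them as Markov perfect play by firms that pay to change their positions and anticipate their rivals' reactions (Ericson and Pakes (1995)). An analyst who estimates the first kind of model rarely has grounds to rule out the second.

Lomys, Magnolfi and Roncoroni (2020) show that static methods remain valid when players have no regret in the long run. The data then satisfy the restrictions of Bayes correlated equilibrium (BCE), and these restrictions bound the payoff parameters. They motivate the assumption by learning algorithms, present it as a departure from Markov perfection, and apply it to a market with many sellers. We ask whether Markov perfect firms in such a market have no regret themselves.

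There are two obstacles. The first is inertia: a firm may keep a bad action because changing it is costly. This obstacle is mild. A firm that relabels its actions by a fixed rule switches no more often than before, so menu costs protect only its first switch.

The second obstacle is strategic. Regret holds rivals' actions fixed, whereas a Markov perfect firm expects rivals to respond. It is tempting to dismiss this effect when firms are many. However, we need firms to be patient in order to dispose of inertia, and patience magnifies small effects on rivals. The number of firms must therefore be compared with the horizon $1/(1-\delta)$.

We make this comparison for symmetric equilibria in which every feasible transition of a firm's state has probability bounded away from zero. We obtain four results.

1. In a general finite-state model with bounded payoffs and a connected state space, regret is $O(1/\sqrt{(1-\delta)I})$ in every such equilibrium. Up to an exponentially small term, the horizon can be replaced by the long-run variance of a firm's profits (Theorem 1).
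2. With menu costs and Lipschitz payoffs, stationary play is an approximate BCE of the one-shot game. With general adjustment costs, it is an approximate Bayes coarse correlated equilibrium (Theorem 2).
3. In entry games with logit shocks in which rivals lower the gain from entry, regret is $O(1/I)$ and the equilibrium is unique within our class, for large $I$ and horizons up to $e^{cI}$. Sunk costs, competitive effects, and aggregate shocks need not be small (Theorem 3).
4. Without the sign restriction on competitive effects, regret can stay bounded away from zero once the horizon is of order $I$ (Theorem 4).

Thus, the number of firms that suffices for static reasoning is linear in the horizon in general, but only logarithmic in the horizon in entry games.

**Related Literature.** The BCE concept is due to Bergemann and Morris (2016). Lomys and Magnolfi (2024) develop the no-regret approach to estimation further. Estimators for dynamic games, such as those of Aguirregabiria and Mira (2007) and Bajari, Benkard and Levin (2007), instead model rivals' responses.

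Weintraub, Benkard and Van Roy (2008) and Adlakha, Johari and Weintraub (2015) show that strategies that ignore rivals' reactions are approximate equilibria in large industries. Identification requires the opposite direction, a statement about every equilibrium. Lacker (2020) proves a qualitative result of that kind for diffusions with a fixed horizon. The question of how large an industry must be for strategic interaction to be negligible is raised in *Markov Perfect Industry Dynamics with Deep Learning* (2026).

Anti-folk theorems for repeated games go back to Green (1980); see also Al-Najjar and Smorodinsky (2001). The closest work is by Sugaya and Wolitzky (2022, 2023). For repeated games, they obtain a threshold in $(1-\delta)I$ and show that collective punishments require far more patience. The proof of Theorem 1 adapts their pairing of a likelihood ratio with the variance of continuation values. In our setting, states are payoff relevant and a deviation has lasting effects on the deviator. Our counterexample must also be Markov perfect.

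The proof of Theorem 3 uses the idea that incentives at an extreme equilibrium value must burn surplus (Abreu, Milgrom and Pearce (1991); Sannikov and Skrzypacz (2007)). It combines that idea with doubling of variables (Ishii and Lions (1990)) and coupling (Lindvall and Rogers (1986)). Its sign restriction is the monotonicity condition of Lasry and Lions (2007). Dynamic oligopolies can have many equilibria (Doraszelski and Satterthwaite (2010); Blevins and Jeong (2026)), and Abbring, Campbell, Tilly and Yang (2018) obtain uniqueness in a different entry model. The equilibria in Theorem 4 are related in spirit to the nonlinear Markov strategies of Tsutsui and Mino (1990).

**Road Map.** Section 2 describes the model. Section 3 proves the general bound, and Section 4 derives its implications for identification. Section 5 studies entry games. Section 6 shows that the general threshold is sharp and discusses the assumptions. Section 7 concludes. Appendices A and B contain the proofs of Theorems 3 and 4.

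## 2 Model

### 2.1 Basic Setup

**Industry.** There are $I$ firms with discount factor $\delta\in(0,1)$. Periods are indexed by $n=0,1,\dots$, and primes denote next-period values. Firm $i$ has a state $x_i$ in a finite set $X$. An exogenous state $\theta$ follows a finite irreducible Markov chain. The *industry state* is $z=(m,\theta)$, where $m(x)$ is the fraction of firms in state $x$. Each period unfolds as follows.

(i) Firm $i$ observes $x_i$, $z$, and a private shock $\xi_i$ that is i.i.d. across firms and periods.

(ii) It chooses a control $b$. Its next state is drawn, independently across firms, from a distribution that depends on $(x_i,b,\xi_i,\theta)$. Given $\theta$, the draw of $\theta'$ is independent of all firms' shocks and moves.

(iii) It receives $v(x_i,b,\xi_i,\theta)+u(x_i,x_i',z,m')$.

The control may be an investment, a price, or an entry decision.

**Assumption 1.** *(i) $|u|\le R$, and $\mathbb E\sup_b|v(x,b,\xi,\theta)|\le R$ for all $(x,\theta)$. (ii) There is a directed graph on $X$ that contains every feasible transition, and an integer $k$ such that each state is joined to each state by a path of exactly $k$ edges.*

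**Equilibrium.** A symmetric Markov perfect equilibrium is a rule mapping $(x_i,z,\xi_i)$ to controls that is optimal in every state when all rivals use it. Let $P_z(x,x')$ be the transition probabilities it induces.

**Definition 1** (Noisy Equilibrium)**.** *An $\eta$-noisy equilibrium is a symmetric Markov perfect equilibrium with $P_z(x,x')\ge\eta$ for every edge $(x,x')$ and every $z$ with $m(x)>0$.*

Every symmetric equilibrium is $\eta$-noisy if the technology itself gives each edge probability at least $\eta$, as with sufficiently random investment outcomes and depreciation.

In a noisy equilibrium, the chain $(x_1,\dots,x_I,\theta)$ is irreducible. Its stationary distribution is unique and symmetric across firms. Throughout, play starts from this distribution.

Let $r(x,z)$ be a firm's expected flow payoff and $V(x,z)$ its expected discounted sum of payoffs. Then $|r|\le 2R$ and $|V|\le 2R/(1-\delta)$. When $m(x)=0$, we assign $V(x,z)$ any value that respects this bound.

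### 2.2 Regret

A *shadow* of firm $i$ is a fictitious firm that starts in state $x_i^0$ and receives the shocks $\xi_i^n$. It chooses controls $b^n$ using the current shock and the entire history. Its state $y^n$ obeys the same law of motion as a real firm's. Its moves may be correlated with those of firm $i$, but given the history, the two are jointly independent of rivals' moves and of $\theta^{n+1}$.

The shadow is not counted in $m$, so no one reacts to it. It earns $v(y^n,b^n,\xi_i^n,\theta^n)+u(y^n,y^{n+1},z^n,m^{n+1})$.

**Definition 2** (Regret)**.** *The regret of an equilibrium, denoted by $\mathrm{Reg}$, is the supremum over shadows of*
$$(1-\delta)\,\mathbb E\sum_{n\ge0}\delta^n\big[\text{shadow's payoff at }n-\text{firm }i\text{'s payoff at }n\big].$$

Regret is small when firms behave almost as if they took the random path of the industry as given.

With $r_n=r(x_i^n,z^n)$, define the discounted long-run variance of profits as
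$$\Omega:=\operatorname{Var}(r_0)+2\sum_{n\ge1}\delta^n\operatorname{Cov}(r_0,r_n)\le\frac{8R^2}{1-\delta}.$$

## 3 Regret in Markov Perfect Equilibrium

**Theorem 1** (Regret Bound)**.** *Under Assumption 1, there are constants $C,c>0$, depending only on $(R,\eta,|X|,k)$, such that every $\eta$-noisy equilibrium satisfies*
$$\mathrm{Reg}\le C\left(\sqrt{\frac{1+\Omega}{I}}+\frac{e^{-cI}}{1-\delta}\right)\qquad\text{and}\qquad \mathrm{Reg}\le\frac{C}{\sqrt{(1-\delta)I}}.$$

Neither payoffs nor strategies need be continuous in $m$. The first bound says that, unless the horizon is exponentially long, non-vanishing regret requires $\Omega$ to be at least of order $I$. For instance, if the autocorrelations of $r_n$ are at most $(1-1/\tau)^n$, then $\Omega\le 8R^2\tau$ for every $\delta$.

The proof starts by measuring a firm's influence. Fix $z$ and an edge $e=(x,x')$ with $m(x)>0$. Let $N_e$ be the number of firms that move along $e$, and set
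$$\ell_e:=\frac{N_e}{I\,m(x)P_z(e)}.$$
Firms in state $x$ are exchangeable. Hence, for any function $g$ of the next industry state,
$$\mathbb E[g(z')\mid z,\text{ a given firm moves along }e]=\mathbb E[\ell_e\,g(z')\mid z].\tag{1}$$
Rivals move simultaneously, so (1) also holds when the given firm reaches $x'$ by deviating.

For an edge $f=(y,y')$, let $H_f:=u(y,y',z,m')+\delta V(y',z')$. Define
$$w(z):=\max_{e,f}\big|\mathbb E[(\ell_e-1)H_f\mid z]\big|.$$

**Lemma 1.** *Let $\mathcal Z$ be a set of industry states in which $m(x)>0$ for all $x$. Then*
$$\mathrm{Reg}\le2\,\mathbb E[w(z)\mathbb 1_{\mathcal Z}(z)]+\frac{4R}{1-\delta}\Pr(z\notin\mathcal Z).$$

**Proof.** Condition on a history with $z\in\mathcal Z$, firm $i$ in state $x$, and the shadow in state $y$. Let $\tilde P(x',y')$ be the joint law of their next states, and let $\bar v$ be the shadow's expected value of $v$.

Some real firm is in state $y$ and could use the shadow's current decision rule. By its optimality and (1),
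$$V(y,z)\ge\bar v+\sum_{x',y'}\tilde P(x',y')\,\mathbb E[\ell_{(y,y')}H_{(y,y')}\mid z].$$
Again by (1), the shadow's expected flow payoff plus the expectation of $\delta V(y',z')$ equals
$$\bar v+\sum_{x',y'}\tilde P(x',y')\,\mathbb E[\ell_{(x,x')}H_{(y,y')}\mid z].$$
This exceeds $V(y,z)$ by at most $2w(z)$. When $z\notin\mathcal Z$, the excess is at most $4R/(1-\delta)$.

Multiply the period-$n$ inequality by $(1-\delta)\delta^n$, take expectations, and sum. The values telescope to $V(x_i^0,z^0)$, and $z^n$ is stationary. ∎

**Proof of Theorem 1.** Let $\beta=\eta^k/2$ and $\mathcal Z=\{z:m(x)\ge\beta\text{ for all }x\}$.

*Rare states.* Fix $x$ and assign each firm a path of length $k$ from its current state to $x$. At each step, firms move independently and follow their assigned edges with probability at least $\eta$. The number in state $x$ after $k$ periods therefore stochastically dominates a binomial variable with parameters $(I,\eta^k)$. By Chernoff's bound,
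$$\Pr(z\notin\mathcal Z)\le|X|e^{-\eta^kI/8}.$$

*Influence.* Fix $z\in\mathcal Z$ and edges $e$ and $f=(y,y')$. Since $N_e$ and $N_f$ are binomial,
$$\mathbb E\ell_e=1,\qquad 0\le\ell_e\le\frac1\eta,\qquad\operatorname{Var}\ell_e\le\frac1{\eta\beta I},\qquad\Pr(\ell_f<\tfrac12)\le e^{-\eta\beta I/8}.$$
Let $\hat V(y,z)$ and $s^2(y,z)$ be the conditional mean and variance of next period's value for a real firm in state $y$. By (1),
$$s^2(y,z)\ge P_z(f)\,\mathbb E\big[\ell_f(V(y',z')-\hat V)^2\big]\ge\frac\eta2\,\mathbb E\big[(V(y',z')-\hat V)^2\,\mathbb 1\{\ell_f\ge\tfrac12\}\big].$$
Subtracting $\delta\hat V$ from $H_f$ does not change $\mathbb E[(\ell_e-1)H_f]$. The Cauchy–Schwarz inequality then gives
$$w(z)\le\frac{R+\sqrt{2/\eta}\;\delta\max_ys(y,z)}{\sqrt{\eta\beta I}}+\frac{4R\,e^{-\eta\beta I/8}}{\eta(1-\delta)}.\tag{2}$$

*Variance.* Given $z\in\mathcal Z$, firm $i$ is in each state with probability at least $\beta$. Hence
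$$\beta\,\mathbb E\big[\max_ys^2(y,z)\,\mathbb 1_{\mathcal Z}\big]\le\mathbb E\,s^2(x_i,z).$$
Evaluate $V$, $\hat V$, and $r$ at $(x_i^0,z^0)$. Stationarity and $V=r+\delta\hat V$ imply
$$\delta^2\,\mathbb E\,s^2=\delta^2\operatorname{Var}V-\operatorname{Var}(V-r)\le2\operatorname{Cov}(V,r)-\operatorname{Var}r=\Omega.$$
Together with (2) and Lemma 1, this proves the first bound.

If $(1-\delta)I\le1$, the second bound follows from $\mathrm{Reg}\le4R$. Otherwise it follows from the first, using $\Omega\le8R^2/(1-\delta)$ and $e^{-cI}/(1-\delta)\le Ie^{-cI}$. ∎

## 4 From the Model to the Data

We now consider a static game that is played repeatedly with frictions.

**Assumption 2.** *A firm's state is $(a^-,t)$, where $a^-$ is its previous action in a finite set $A$ and $t$ is a type whose evolution is unaffected by actions. The control is the current action $a\in A$. The flow payoff is*
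$$\tilde u(a,t,\theta,\alpha)+\xi(a)-\chi(a^-,a),$$
*where $\alpha$ is the distribution of current actions in the industry. The function $\tilde u$ is $G$-Lipschitz in $\alpha$ for the total variation distance. The adjustment cost satisfies $0\le\chi\le\kappa$ and $\chi(a,a)=0$.*

We say that there is a *menu cost* if $\chi(a^-,a)=\kappa$ whenever $a\ne a^-$. An example is logit price competition on a finite price grid, with market size proportional to $I$, costs $t$, and choice shocks $\xi$.

**One-Shot Game.** The analyst's game has payoffs $\tilde u+\xi(a)$ and no adjustment costs. Its payoff state is $(\theta,(t_i,\xi_i)_i)$, and its prior is the stationary law of these variables. The analyst attributes to firm $i$ the signal $s(t_i)$, where $s$ is any function. Let $\gamma$ be the stationary probability that this signal changes between two consecutive periods. A constant $s$ attributes no information to firms and gives $\gamma=0$.

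Let $W_i(j)$ be firm $i$'s one-shot payoff from action $j$, holding rivals' actions and the payoff state fixed. A joint distribution of actions and payoff states that is consistent with the prior is an *$\varepsilon$-BCE* if
$$\mathbb E\big[(W_i(j')-W_i(j))\,\mathbb 1\{a_i=j,\ s(t_i)=\bar s\}\big]\le\varepsilon\quad\text{for all }i,j,j',\bar s.\tag{3}$$
It is a *Bayes coarse correlated $\varepsilon$-equilibrium* ($\varepsilon$-BCCE) if
$$\mathbb E\big[(W_i(j')-W_i(a_i))\,\mathbb 1\{s(t_i)=\bar s\}\big]\le\varepsilon\quad\text{for all }i,j',\bar s.\tag{4}$$

**Theorem 2** (Static Restrictions)**.** *Under Assumptions 1 and 2, consider any noisy equilibrium and let*
$$\varepsilon=\mathrm{Reg}+\frac GI+\kappa(1-\delta+\gamma).$$

*(i) The stationary distribution of play is an $\varepsilon$-BCCE of the one-shot game. With a menu cost, it is an $\varepsilon$-BCE.*

*(ii) Almost surely, the time averages corresponding to the left sides of (3) and (4) converge to those left sides.*

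**Proof.** Consistency holds because actions do not affect the payoff state.

Let the shadow share firm $i$'s types. For (4), it plays $j'$ when the signal is $\bar s$ and copies the firm otherwise. For (3), it plays $j'$ when the signal is $\bar s$ and the firm plays $j$, and copies the firm otherwise.

Consider a period $n\ge1$ in which the signal has not changed. The first shadow pays either nothing or the same adjustment cost as the firm. The second shadow switches only if the firm does, so under a menu cost it pays no more than the firm. In all other periods, including period $0$, the shadow pays at most $\kappa$ more. Its normalized extra cost is therefore at most $\kappa(1-\delta+\gamma)$.

By stationarity, its normalized gain before adjustment costs is the left side of (4) or (3), except that it leaves the firm's own action in $\alpha$ unchanged. That discrepancy is at most $G/I$. The net gain is at most $\mathrm{Reg}$, which proves (i). Part (ii) is the ergodic theorem. ∎

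By Theorem 2, Markov perfect play satisfies the asymptotic $\varepsilon$-regret condition of Lomys et al. (2020), and the true static parameters belong to the corresponding identified set. The conclusion applies both to a long time series from one market and to a cross-section of markets in the stationary regime.

Computing that set does not require a model of adjustment costs, of the law of motion, or of equilibrium selection. These enter only through the tolerance $\varepsilon$. With a constant signal, adjustment costs contribute only $\kappa(1-\delta)$, the annuity value of a single switch.

## 5 Entry Games

A *binary game* is the special case of Assumption 2 with $A=\{0,1\}$, no types, a menu cost $\kappa>0$, and independent mean-zero type I extreme value shocks of unit scale. We write $m\in[0,1]$ for the share of firms whose action is $1$, and $u(a,m,\theta)$ for the static payoff. We assume that $|u|\le R$ and that $u$ is $G$-Lipschitz in $m$.

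A binary game is an *entry game* if the entry premium
$$\pi(m,\theta):=u(1,m,\theta)-u(0,m,\theta)$$
is nonincreasing in $m$. Let $\Lambda(q)=1/(1+e^{-q})$.

**Theorem 3** (Entry Games)**.** *Fix $R,G,\kappa>0$ and $\eta\in(0,1/2)$. There are constants $c,C,I_0>0$, depending only on these four numbers, such that every entry game with $I\ge I_0$ and $1/(1-\delta)\le e^{cI}$ has the following properties.*

*(i) Every $\eta$-noisy equilibrium satisfies $\mathrm{Reg}\le C/I$.*

*(ii) Any two $\eta$-noisy equilibria have the same choice probabilities.*

*(iii) If $\eta\le\Lambda(-2R-2\kappa-1)$, an $\eta$-noisy equilibrium exists.*

The proof is in Appendix A. The constants do not depend on the process for $\theta$.

Combining Theorems 2 and 3, stationary play is an $\varepsilon$-BCE with a constant signal for $\varepsilon=(C+G)/I+\kappa(1-\delta)$. For fixed $\delta$, values are bounded uniformly in $I$, so all symmetric equilibria are $\eta$-noisy for a common $\eta>0$. Hence, at any fixed discount factor, a sufficiently large entry game has a unique symmetric Markov perfect equilibrium.

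The difficulty in the proof is that continuation values could in principle be discontinuous and exponentially large. We compare the two industry states whose values are furthest apart, after correcting for the distance between them. From this extreme pair, future values can diverge no further, so there is little room to reward or punish a firm. Competition then draws the two industries together until their next states coincide with probability bounded away from zero. This is possible only if the gap was small to begin with.

## 6 Additional Results and Discussion

### 6.1 How Many Firms?

The next result shows that the condition $(1-\delta)I\to\infty$ in Theorem 1 cannot be weakened. It also shows that the sign restriction in Theorem 3 cannot be dropped.

**Theorem 4** (Failure at a Linear Horizon)**.** *Fix $\kappa,\lambda>0$. There are constants $R,G,\eta,I_0>0$ with the following property. For every $I\ge I_0$ and every $\delta\in[1-\lambda/I,1)$, some binary game with these constants and no aggregate shocks has an $\eta$-noisy equilibrium in which*
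$$\mathbb E[W_i(0)-W_i(a_i)]\ge2\qquad\text{and}\qquad\mathrm{Reg}\ge1.$$

The proof is in Appendix B. The payoff function depends on $I$ and $\delta$, but its bound and Lipschitz constant do not.

In these equilibria, the share $m$ is nearly a random walk, and its fluctuations last for a number of periods of order $I$. One firm moves $m$ by $1/I$, but the effect lasts long enough to be worth a constant amount. Firms therefore choose an action that is statically unprofitable, and the true parameters violate even the coarse restrictions (4) for every $\varepsilon<2$.

### 6.2 Scope of the Assumptions

Noise and symmetry are essential to our arguments. They ensure that a deviation is hidden among the moves of similar firms. When $\delta$ approaches one, logit shocks alone give no uniform lower bound on choice probabilities, so Definition 1 is a real restriction. We make no claim about equilibria that violate it or that condition on rivals' identities.

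Our constants are not optimized, and the results do not supply a numerical tolerance for a small industry. We also do not claim that the BCE restrictions exhaust the implications of Markov perfection, or that the exponential range in Theorem 3 is the largest possible.

## 7 Concluding Remarks

No-regret restrictions need not rest on learning. They also hold approximately for patient, fully rational firms with sunk costs, in every noisy symmetric equilibrium of a sufficiently large industry. How large the industry must be depends on the interaction. In general, the number of firms must be large relative to the horizon. In entry games, it need only exceed a multiple of the horizon's logarithm, and the noisy equilibrium is then unique. Whether this stronger conclusion extends to competitive industries with persistent firm heterogeneity remains open.

## A Proof of Theorem 3

### A.1 Preliminaries

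Constants, including those in $O(\cdot)$, depend only on $(R,G,\kappa,\eta)$, and $I$ is large. Write $L=1/(1-\delta)$.

Call a term *negligible* if it is $O(Le^{-c'I})$ for a constant $c'>0$. Finitely many exponents $c'$ occur below, and none depends on $c$. We take $c$ to be less than half of the smallest, so negligible terms are at most $I^{-2}$.

**A constrained game.** Suppose that each firm directly chooses its probability $p\in[\eta,1-\eta]$ of action $1$ and receives the entropy of $p$ in place of the shocks. Define
$$\Gamma_x(q):=\max_{\eta\le p\le1-\eta}\{pq-\kappa|p-x|-p\log p-(1-p)\log(1-p)\}.$$
Without the constraint, this is the logit surplus. Thus, every $\eta$-noisy equilibrium is an equilibrium of the constrained game, and we prove our estimates for all symmetric Markov perfect equilibria of that game.

The derivative $\Gamma_x'(q)$ is $\Lambda(q+(2x-1)\kappa)$ truncated to $[\eta,1-\eta]$. It is nondecreasing and $\frac14$-Lipschitz, and
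$$0\le\Gamma_1'-\Gamma_0'\le\rho:=\tanh(\kappa/2)<1,\qquad|\Gamma_1-\Gamma_0|\le\kappa.$$

At $m\in\{0,1\}$, give the absent state the same value $V$ as the present one. Define
$$U(a,m,\theta):=u(a,m,\theta)+\delta\,\mathbb E[V(a,m,\theta')\mid\theta],\qquad d:=U(1,\cdot)-U(0,\cdot).$$
Both are $O(L)$.

At $(m,\theta)$, let $M$ be the next share, and let $Y_x$ be the number of rivals who choose $1$, as seen by a firm in state $x$. Set
$$Q_x(a)=\mathbb E\,U(a,(Y_x+a)/I,\theta),\qquad q_x=Q_x(1)-Q_x(0).$$
The equilibrium conditions are
$$V(x,m,\theta)=Q_x(0)+\Gamma_x(q_x),\qquad p_x=\Gamma_x'(q_x).\tag{A.1}$$
Here $w=\max_{e,a}|\mathbb E[(\ell_e-1)U(a,M,\theta)]|$. With $\bar q=\mathbb E\,d(M,\theta)$, equation (1) gives
$$q_x=\bar q+O(w),\qquad p_x=\Gamma_x'(\bar q)+O(w),\qquad V(x,m,\theta)=\mathbb E\,U(0,M,\theta)+\Gamma_x(\bar q)+O(w).\tag{A.2}$$

Call $m$ *interior* if $\eta/2\le m\le1-\eta/2$. From any state, $M$ fails to be interior with exponentially small probability.

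**Sums of Bernoulli variables.** Let $Y$ be a sum of between $I/3$ and $I$ independent Bernoulli variables with success probabilities in $[\eta,1-\eta]$, and let $\sigma^2$ be its variance. Its distribution is unimodal. Its point probabilities differ from the normal density with the same mean and variance by $O(\sigma^{-2})$, uniformly (see Pitman (1997)).

Write $\nabla g(j)=g(j+1)-g(j)$ and $\operatorname{osc}g=\max g-\min g$. We use three facts.

**(B1)** $|\mathbb E\nabla g(Y)|\le C\operatorname{osc}(g)/\sqrt I$. This follows from unimodality and the bound on point probabilities.

**(B2)** Two such sums of $I$ variables whose means differ by $O(\sqrt I)$ can be coupled to coincide with probability bounded away from zero. This follows from the normal approximation.

**(B3)** Changing the success probabilities from $\tilde p_j$ to $p_j$ one at a time gives
$$\mathbb Eg(Y)-\mathbb Eg(\tilde Y)=\sum_j(p_j-\tilde p_j)\,\mathbb E\nabla g(Y^{(j)}),$$
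where $Y^{(j)}$ is such a sum with its $j$-th term omitted.

### A.2 Comparing Two Industries

Set
$$K_1=\frac{2G}{1-\rho},\qquad K_2=\frac{G+K_1+1}{1-\rho},\qquad K_3=\frac{2+K_2/4}{1-\rho}.$$
For shares $m^1,m^2$ and a state $\theta$, define
$$h=m^1-m^2,\qquad l=U(0,m^1,\theta)-U(0,m^2,\theta),\qquad y=d(m^1,\theta)-d(m^2,\theta).$$
Let $f=f(y,h)$ be the distance from $y$ to the segment with endpoints $0$ and $-K_1h$. This function is convex in $y$, $K_1$-Lipschitz in $h$, and unchanged when the two shares are swapped. Also, $|y|\le f+K_1|h|$.

Fix an interior pair. Draw a common $\theta'$ given $\theta$. Then draw the next shares $M^1,M^2$ from the states $(m^1,\theta')$ and $(m^2,\theta')$, under any coupling. Primes denote the quantities above at $(M^1,M^2,\theta')$, and $\mathbb E'$ denotes expectation given $\theta'$. Let
$$\tau:=w(m^1,\theta')+w(m^2,\theta')+I^{-1/2}.$$

**Lemma 2.** *For every interior pair and every coupling,*
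$$\mathbb E'|h'|\le\rho|h|+\tfrac14\mathbb E'f'+O(\tau),\tag{A.3}$$
$$f\le\delta\,\mathbb E[\rho f'+O(\tau)],\tag{A.4}$$
$$l\le(G+K_1)|h|+\delta\,\mathbb E[l'+f'+O(\tau)].\tag{A.5}$$

**Proof.** Let $\Delta=\mathbb E'y'$, the difference between the two values of $\bar q$. By (A.2),
$$\mathbb E'h'=h_0+O(\tau),\qquad h_0=\rho_1h+J\Delta,$$
for some $\rho_1\in[0,\rho]$ and $J\in[0,\frac14]$. Each $M^j$ has variance at most $1/(4I)$, so $\mathbb E'|h'-h_0|=O(\tau)$. Jensen's inequality gives
$$\phi:=f(\Delta,h_0)\le\mathbb E'f'+O(\tau).$$

Suppose that $h\ge0$; the other case is symmetric.

- If $\Delta\ge0$, then $h_0\ge0$. Hence $\Delta\le\phi$ and $h_0\le\rho h+\phi/4$.
- If $\Delta<0$, then $h_0\le\rho h$ and $-\Delta\le\phi+K_1\rho h$. If moreover $h_0<0$, then $-\Delta\le\phi$, and so $h_0\ge-\phi/4$.

In all cases,
$$|h_0|\le\rho h+\phi/4,\qquad-K_1\rho h-\phi\le\Delta\le\phi.$$
The first inequality proves (A.3).

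Next, (A.2) gives
$$y=\pi(m^1,\theta)-\pi(m^2,\theta)+\delta\,\mathbb E[\rho_2\Delta+O(w)],\qquad\rho_2\in[0,\rho],\tag{A.6}$$
where $w$ is the sum of the two influence terms in $\tau$. The difference in $\pi$ lies in $[-2Gh,0]$, and $2G+K_1\rho^2\le K_1$. This proves (A.4).

Finally, (A.5) follows from (A.2), because $\Gamma_0$ is $1$-Lipschitz and $|\Delta|\le K_1|h|+\phi$. ∎

### A.3 The Extreme Pair

Define
$$\Psi:=l+K_3f-K_2|h|.$$
Let $\Psi^*$ be its maximum over interior pairs and $\theta$. Then $0\le\Psi^*=O(L)$.

**Lemma 3.** $\Psi^*=O(I^{-1/2})$.

**Proof.** Work at a maximizer, and let $S=\Psi^*-\Psi'$. Substitute $l'=\Psi^*-S-K_3f'+K_2|h'|$ in (A.5), and use (A.3) and (A.4). By the choice of $K_2$ and $K_3$,
$$(1-\delta)\Psi^*+|h|+\delta\,\mathbb E[S+f']\le C\delta\,\mathbb E\tau.$$
We have $S\ge0$ when both next shares are interior, and $|S|=O(L)$ always. The negative part of $S$ therefore has negligible expectation. Using (A.3) once more, we obtain, under every coupling,
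$$|h|+\mathbb E\big[|S|+f'+|h'|\big]\le C\,\mathbb E\tau.\tag{A.7}$$

*Independent coupling.* First take $M^1$ and $M^2$ to be independent given $\theta'$. For each $a$,
$$|U(a,M^1,\theta')-U(a,M^2,\theta')-\Psi^*|\le Z:=|S|+(K_3+1)f'+(K_1+K_2)|h'|.$$
Fixing a suitable realization of $M^2$ yields a number $u_0=O(L)$ with $\mathbb E'|U(a,M^1,\theta')-u_0|\le\mathbb E'Z$. The same holds with the roles of the two shares reversed.

At an interior state, Chernoff's bound gives, for $\zeta\in(0,1)$,
$$\Pr(|\ell_e-1|>\zeta)\le2e^{-\zeta^2\eta^2I/6}.$$
Since $\mathbb E\ell_e=1$ and $0\le\ell_e\le1/\eta$, it follows that
$$w(m^j,\theta')\le\zeta\,\mathbb E'Z+CLe^{-\zeta^2\eta^2I/6}.$$
By (A.7),
$$\mathbb E\tau\le C\zeta\,\mathbb E\tau+I^{-1/2}+CLe^{-\zeta^2\eta^2I/6},$$
where $C$ does not depend on $\zeta$. Fix $\zeta$ so that $C\zeta\le1/2$. The last term is then negligible, and $\mathbb E\tau=O(I^{-1/2})$.

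*Maximal coupling.* The quantity $\tau$ does not depend on the coupling. Now choose, for each $\theta'$, a coupling that maximizes $\Pr(M^1=M^2)$. By (A.7), some $\theta'$ satisfies
$$\mathbb E'\big[|S|+|h'|\big]=O(I^{-1/2}).$$
For this $\theta'$, the means of $M^1$ and $M^2$ differ by $O(I^{-1/2})$. By (B2), the shares coincide with probability bounded away from zero. On that event $\Psi'=0$, so $S=\Psi^*$. The claim follows. ∎

### A.4 Regret and Existence

Apply Lemma 3 to both orderings of an interior pair. This gives
$$|U(a,m^1,\theta)-U(a,m^2,\theta)|\le C\big(|m^1-m^2|+I^{-1/2}\big).$$

View $U(a,\cdot,\theta)$ as a function $g$ of the number of firms choosing $1$. Let $g_1(j)=\min_{j'}\{g(j')+C|j-j'|/I\}$, where $j'$ ranges over interior counts. Then $g=g_1+g_2+g_3$, where:

- $g_1$ has increments of size $O(1/I)$;
- $g_2=O(I^{-1/2})$;
- $g_3=O(L)$ and vanishes on the interior.

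For any Bernoulli sum $Y$ as above with at least $I-3$ terms, we obtain
$$\mathbb E\nabla g(Y)=O(I^{-1}),\qquad\mathbb E\nabla^2g(Y)=O(I^{-3/2}).\tag{A.8}$$
Indeed, $g_3$ contributes negligibly. For $g_1$, use the bound on its increments and apply (B1) to $\nabla g_1$. For $g_2$, apply (B1) once for the first estimate, and to each of two halves of $Y$ for the second.

Fixing the move of one firm from $x$ to $x'$ changes the expectation of $g$ by $(x'-p_x)\mathbb E\nabla g(Y_x)$. Hence $w=O(1/I)$ at every state. Lemma 1, with $\mathcal Z$ the set of interior states, proves part (i).

The constrained game has a symmetric equilibrium by Brouwer's theorem, because the best reply is unique and continuous. By (A.2), $|d|\le2R+\kappa+O(1/I)$ on the interior. Therefore $|q_x|<2R+\kappa+1$ at every state. If $\eta\le\Lambda(-2R-2\kappa-1)$, the constraint never binds, and we have an equilibrium of the original game. This proves part (iii).

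### A.5 Uniqueness

We need two more properties of every equilibrium of the constrained game.

**Mixing.** We now know that $\tau=O(I^{-1/2})$ at all pairs. Maximizing (A.4) shows that $f=O(I^{-1/2})$ at all interior pairs. Thus (A.3) becomes
$$\mathbb E'|h'|\le\rho|h|+O(I^{-1/2}).$$
Run two copies of the industry from any two shares, with a common path of $\theta$. After $O(\log I)$ periods, their expected distance is $O(I^{-1/2})$. By Markov's inequality and (B2), they can be coupled to coincide after $n_0=O(\log I)$ periods with probability at least a constant $c_0>0$.

**Monotonicity.** Let $s^*$ be the maximum of $y$ over interior pairs with $m^1\ge m^2$ and over $\theta$. At a maximizer, (A.6) gives
$$s^*\le\rho\max_{\theta'}\max\{\Delta,0\}+O(1/I).$$
Suppose that $\Delta$ exceeds a sufficiently large multiple of $1/I$. By (A.2), both choice probabilities are then at least as large at $m^1$ as at $m^2$. Also $p_1\ge p_0$ at both shares, since $q_1-q_0=O(1/I)$ and $\kappa>0$. We can therefore couple the next shares so that $M^1\ge M^2$, which gives $\Delta\le s^*$ up to a negligible term.

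In either case, $s^*\le\rho s^*+O(1/I)$, so $s^*=O(1/I)$. On the interior, $d$ is thus within $O(1/I)$ of a nonincreasing function. By (B1), for $Y$ as in (A.8),
$$\mathbb E\nabla d(Y)\le CI^{-3/2}.\tag{A.9}$$

**Comparison of two equilibria.** Mark the second equilibrium with tildes, and let $D=U-\tilde U$. Define
$$\bar e=\max|q_x-\tilde q_x|,\qquad\bar y=\max|D(1,m,\theta)-D(0,m,\theta)|,\qquad\omega=\max_\theta\operatorname{osc}D(\cdot,\cdot,\theta),$$
where the first two maxima are over all states. Let $\bar\tau=(\bar e+\omega)/\sqrt I$, and note that $\bar y\le\omega$.

Fix a state, and let
$$\Xi(a)=\mathbb E\,U(a,M,\theta)-\tilde{\mathbb E}\,\tilde U(a,M,\theta).$$
We have the identity
$$Q_x(a)-\mathbb E\,U(a,M,\theta)=(a-p_x)\,\mathbb E\nabla U(a,Y_x).$$
Subtract the same identity for the second equilibrium. Applying (B1) to $D$, and (B3) with (A.8) to $\nabla\tilde U$, gives
$$Q_x(a)-\tilde Q_x(a)=\Xi(a)+O(\bar\tau).\tag{A.10}$$

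Put $\beta=\Xi(1)-\Xi(0)$. Then $q_x-\tilde q_x=\beta+O(\bar\tau)$. For each firm $j$, it follows that $p_j-\tilde p_j=J_j(\beta+O(\bar\tau))$ with $J_j\in[0,\frac14]$. By (B3),
$$\beta=\mathbb E[D(1,M,\theta)-D(0,M,\theta)]+\sum_jJ_j\big(\beta+O(\bar\tau)\big)\,\mathbb E\nabla\tilde d(Y^{(j)}).$$
By (A.8) and (A.9), the terms $J_j\mathbb E\nabla\tilde d(Y^{(j)})$ have bounded absolute sum, and their sum is at most $C/\sqrt I$. Solving for $\beta$ yields
$$\bar e\le\bar y+O(\bar\tau).\tag{A.11}$$

Next, (A.1) and (A.10) imply
$$V(x,m,\theta)-\tilde V(x,m,\theta)=\Xi(0)+\Gamma_x(q_x)-\Gamma_x(\tilde q_x)+O(\bar\tau).\tag{A.12}$$
Write the difference in $\Gamma_x$ as $q_x-\tilde q_x$ times an average of $\Gamma_x'$. For $x=0$ and $x=1$, the first factors differ by $O(\bar\tau)$. The averages differ by at most $\rho+O(1/I)$, because $q_1-q_0$ and $\tilde q_1-\tilde q_0$ are $O(1/I)$. Hence $\bar y\le\rho\bar e+O(\bar\tau)$. Together with (A.11), this gives
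$$\bar e=O(\omega/\sqrt I).$$

Finally, (B3) and (A.8) give $\Xi(0)=\mathbb E\,D(0,M,\theta)+O(\bar e)$. By (A.12), for all $(a,m,\theta)$,
$$D(a,m,\theta)=\delta\,\mathbb E\,D(0,M,\theta')+O(\omega/\sqrt I),$$
where $M$ is drawn from $(m,\theta')$ under the first equilibrium. Iterate this equation $n_0$ times along the two coupled copies of the industry. We obtain
$$\omega\le(1-c_0)\,\omega+O\big(\omega\log I/\sqrt I\big).$$
For large $I$, this forces $\omega=0$, and hence $\bar e=0$. This proves part (ii). ∎

## B Proof of Theorem 4

We first specify continuation values and then recover the payoffs that generate them. We use the notation of (A.1), with $\Gamma_x$ now unconstrained and $\rho=\tanh(\kappa/2)$.

**Construction.** Let
$$T(m,q)=m\Lambda(q+\kappa)+(1-m)\Lambda(q-\kappa).$$
For $\gamma\in(0,1)$, let $q^*(\gamma)$ solve $T(\gamma,q)=\gamma$. Equivalently,
$$\frac{\Lambda(q-\kappa)}{\Lambda(-q-\kappa)}=\frac{\gamma}{1-\gamma}.$$
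The function $q^*$ is smooth and increasing, and $q^*(1-\gamma)=-q^*(\gamma)$. Put
$$\varrho(\gamma)=\Lambda(q^*(\gamma)+\kappa)-\Lambda(q^*(\gamma)-\kappa)\in(0,\rho].$$
Then $\varrho$ is nonincreasing in $|\gamma-\frac12|$, and
$$T(m,q^*(\gamma))=\gamma+\varrho(\gamma)(m-\gamma).\tag{B.1}$$

Make the following choices, in order.

- A smooth $g:[0,1]\to[\frac18,\frac78]$ with $0\le g'\le1$ that is the identity on $[\frac14,\frac34]$.
- A number $H$ with $(1-\rho)H/5\ge q^*(\frac78)+\kappa+3$.
- A smooth $F$ with $F'\ge0$, $F'=H$ on $[0.4,0.6]$, and $F'=0$ outside $[0.3,0.7]$.
- A large constant $B$, fixed below. We take $I$ much larger than $B$.

Define
$$q_I^*(m)=q^*\Big(\tfrac12+\big(1-\tfrac BI\big)\big(g(m)-\tfrac12\big)\Big),\qquad U(a,m)=IF(m)+a\,[q_I^*(m)-F'(m)].$$
At each $m$, Brouwer's theorem gives probabilities with $p_x=\Gamma_x'(q_x)$ for the states $x$ that are present, where $q_x$ is computed from $U$. Define $V$ by (A.1), and set $u=U-\delta V$. The Bellman equations hold by construction, so these probabilities form a symmetric Markov perfect equilibrium of the game with payoffs $u$.

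**Regularity of payoffs.** Let
$$\mu=mp_1+(1-m)p_0,\qquad\sigma^2=mp_1(1-p_1)+(1-m)p_0(1-p_0).$$
For any smooth $\varphi$, Taylor's formula gives
$$\mathbb E\,\varphi\Big(\frac{Y_x+a}I\Big)=\varphi(\mu)+\frac{(a-p_x)\varphi'(\mu)+\sigma^2\varphi''(\mu)/2}I+O(I^{-2}).\tag{B.2}$$
It follows that
$$q_x=q_I^*(\mu)+O(1/I),\tag{B.3}$$
with a constant that does not depend on $B$. In particular, the equilibrium is $\eta$-noisy for some $\eta$ that depends only on $\kappa$.

Keeping one more term, (B.2) expresses $q_x$ as $q^*(g(\mu))$, plus $I^{-1}$ times a smooth function of $(m,\mu,p_0,p_1)$, plus $O(I^{-2})$. By (B.1),
$$\mu-T\big(m,q^*(g(\mu))\big)=\varrho(g(\mu))\,\big(h(\mu)-m\big),\qquad h(\mu):=g(\mu)+\frac{\mu-g(\mu)}{\varrho(g(\mu))}.$$
The function $h$ is the identity on $[\frac14,\frac34]$. Moreover, $h'\ge1$, because $0\le g'\le1$ and $(\mu-g)\varrho'(g)\le0$.

Therefore $\mu=h^{-1}(m)+O(1/I)$, and each $p_x$ is a smooth function of $m$ up to $O(1/I)$. Substituting these approximations into the term of order $1/I$ gives
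$$\mu=h^{-1}(m)+\mu_1(m)/I+O(I^{-2})$$
for a smooth function $\mu_1$.

The function $F$ is constant on either side of $[0.3,0.7]$, so $F\circ h^{-1}=F$. Applying (B.2) to $F$ in (A.1) now yields
$$V(x,m)=IF(m)+\psi_x(m)+O(1/I)$$
for smooth functions $\psi_0,\psi_1$. The only terms that depend on $x$ are $-p_xF'(m)$ and $\Gamma_x$. Hence $\psi_1-\psi_0\ge-\rho F'-\kappa$. We conclude that
$$u(a,m)=(1-\delta)IF(m)+a\,[q^*(g(m))-F'(m)]-\delta\psi_a(m)+O(1/I).\tag{B.4}$$
At the two pairs $(a,m)$ that cannot occur, define $u$ by (B.4) without the remainder.

Since $(1-\delta)I\le\lambda$ and the grid has mesh $1/I$, the payoffs are bounded and Lipschitz, uniformly in $I$ and $\delta$. In addition,
$$\pi(m)\le q^*(\tfrac78)+\kappa-(1-\rho)F'(m)+O(1/I).\tag{B.5}$$

**Stationary distribution.** Write $q_I^*(\mu)=q^*(\gamma)$. Then $\gamma-\frac12=t(\mu-\frac12)$ for some $t\in[0,1-B/I]$. By (B.1) and (B.3),
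$$\mu-\tfrac12=(1-\varrho(\gamma))\,t\,(\mu-\tfrac12)+\varrho(\gamma)(m-\tfrac12)+O(1/I).$$
Since $\varrho$ is bounded away from zero on $[\frac18,\frac78]$,
$$|\mu-\tfrac12|\le\frac{|m-\frac12|}{1+(1-\rho)B/I}+\frac{C_1}I,$$
where $C_1$ does not depend on $B$.

The next share has mean $\mu$ and variance at most $1/(4I)$. Squaring the last inequality and using stationarity gives, for large $I$,
$$\mathbb E\big(m-\tfrac12\big)^2\le\frac{C_1+1}{(1-\rho)B}.$$
Choose $B$ so that the right side is at most $1/200$. By Chebyshev's inequality, $m\in[0.4,0.6]$ with probability at least $1/2$.

**Regret.** We have $\mathbb E\,\xi_i(0)=0$ and $\mathbb E\,\xi_i(a_i)\le\mathbb E\max_a\xi_i(a)=\log2$. By symmetry, a firm chooses $1$ with probability $m$ given the realized share $m$. Hence, by (B.5) and the choice of $H$,
$$\mathbb E[W_i(0)-W_i(a_i)]\ge-\mathbb E[m\,\pi(m)]-\log2-\frac GI\ge3-\log2-O(1/I)\ge2.$$
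Theorem 2, with a constant signal, then gives $\mathrm{Reg}\ge2-G/I-\kappa(1-\delta)\ge1$ for large $I$. ∎

## References

Abbring, J. H., J. R. Campbell, J. Tilly, and N. Yang (2018), "Very Simple Markov-Perfect Industry Dynamics: Theory." *Econometrica*, 86.

Abreu, D., P. Milgrom, and D. Pearce (1991), "Information and Timing in Repeated Partnerships." *Econometrica*, 59.

Adlakha, S., R. Johari, and G. Y. Weintraub (2015), "Equilibria of Dynamic Games with Many Players: Existence, Approximation, and Market Structure." *Journal of Economic Theory*, 156.

Aguirregabiria, V. and P. Mira (2007), "Sequential Estimation of Dynamic Discrete Games." *Econometrica*, 75.

Al-Najjar, N. I. and R. Smorodinsky (2001), "Large Nonanonymous Repeated Games." *Games and Economic Behavior*, 37.

Bajari, P., C. L. Benkard, and J. Levin (2007), "Estimating Dynamic Models of Imperfect Competition." *Econometrica*, 75.

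Bergemann, D. and S. Morris (2016), "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics*, 11.

Blevins, J. R. and Y. Jeong (2026), "Multiplicity and Uniqueness of Equilibria in Continuous-Time Dynamic Discrete Games." arXiv:2610.33660.

Ciliberto, F. and E. Tamer (2009), "Market Structure and Multiple Equilibria in Airline Markets." *Econometrica*, 77.

Doraszelski, U. and M. Satterthwaite (2010), "Computable Markov-Perfect Industry Dynamics." *RAND Journal of Economics*, 41.

Ericson, R. and A. Pakes (1995), "Markov-Perfect Industry Dynamics: A Framework for Empirical Work." *Review of Economic Studies*, 62.

Green, E. J. (1980), "Noncooperative Price Taking in Large Dynamic Markets." *Journal of Economic Theory*, 22.

Ishii, H. and P.-L. Lions (1990), "Viscosity Solutions of Fully Nonlinear Second-Order Elliptic Partial Differential Equations." *Journal of Differential Equations*, 83.

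Lacker, D. (2020), "On the Convergence of Closed-Loop Nash Equilibria to the Mean Field Game Limit." *Annals of Applied Probability*, 30.

Lasry, J.-M. and P.-L. Lions (2007), "Mean Field Games." *Japanese Journal of Mathematics*, 2.

Lindvall, T. and L. C. G. Rogers (1986), "Coupling of Multidimensional Diffusions by Reflection." *Annals of Probability*, 14.

Lomys, N. and L. Magnolfi (2024), "Estimation of Games under No Regret: Structural Econometrics for AI." *CSEF Working Paper* 739.

Lomys, N., L. Magnolfi, and C. Roncoroni (2020), "Dynamic Foundations for Empirical Static Games." *Working Paper*.

*Markov Perfect Industry Dynamics with Deep Learning* (2026), arXiv:2612.49269.

Pitman, J. (1997), "Probabilistic Bounds on the Coefficients of Polynomials with Only Real Zeros." *Journal of Combinatorial Theory, Series A*, 77.

Sannikov, Y. and A. Skrzypacz (2007), "Impossibility of Collusion under Imperfect Monitoring with Flexible Production." *American Economic Review*, 97.

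Sugaya, T. and A. Wolitzky (2022), "Repeated Games with Many Players." *Working Paper*.

Sugaya, T. and A. Wolitzky (2023), "Monitoring versus Discounting in Repeated Games." *Econometrica*, 91.

Tsutsui, S. and K. Mino (1990), "Nonlinear Strategies in Dynamic Duopolistic Competition with Sticky Prices." *Journal of Economic Theory*, 52.

Weintraub, G. Y., C. L. Benkard, and B. Van Roy (2008), "Markov Perfect Industry Dynamics with Many Firms." *Econometrica*, 76.
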